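\documentclass[letterpaper,12pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\renewcommand{\thelemma}{\thesection\arabic{lemma}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\e}{\epsilon}
\newcommand{\g}{\gamma}
\newcommand{\G}{\Gamma}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Risk Premia in the Double Selection Lasso Factor Model:\\ A Short Proof of Asymptotic Normality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Baybutt (2024), the asymptotic normality of the estimated risk premium of a nontradable factor. The estimator is a bilinear form in the pseudoinverse of one low-rank matrix, so a single perturbation bound replaces the separate study of factors, loadings and their rotation. The Lasso stage needs only first-order conditions and Pythagoras' theorem. The estimator and the rate condition are unchanged. The hypotheses as printed contradict one another. We delete the conflicting clauses and make four corrections, each used tacitly in the original proof and each forced by a counterexample. An extension allows more characteristics than assets.
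\end{abstract}

\section{Introduction}\label{s:intro}

In this paper, we reprove Theorem 1 of Baybutt (2024), which we call the source. That theorem justifies confidence intervals for a risk premium in a latent-factor model whose loadings depend on many asset characteristics. The whole of our proof is Appendix \ref{s:proofs}.

\paragraph{Factor Model} The returns of $N$ assets over $T$ periods load on $k$ latent factors through $p$ characteristics, of which at most $s$ matter. An observed factor has risk premium $\g_g$. The estimator $\wh\g_g$ combines Double Selection Lasso (DSL), principal components (PCA), thresholding and two regressions. The theorem states that $\sqrt T(\wh\g_g-\g_g)/\sigma_g$ is asymptotically standard normal when $N,T,p\to\infty$ and
\begin{equation}\label{e:rate}
Ts^2\log(Tp)/N\to0.
\end{equation}

\paragraph{A Shorter Proof} The original argument has thirteen lemmas and two propositions. It follows the estimation error through eigenvalues, eigenvectors, a rotation matrix, the loadings and each regression in turn. It also imports the DSL asymptotics of Belloni, Chernozhukov and Hansen (2014), the Davis--Kahan theorem of Yu, Wang and Samworth (2015), and a thresholding theorem of Belloni et al.\ (2018). Two observations let us do without all of this.

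First, let $G$ be the observed factor series, $\bar r$ the average returns, and $\wh L$ the product of the estimated average loadings and the estimated factor innovations. Then
\[
\wh\g_g=G^\top\wh L^+\bar r,
\]
where $\wh L^+$ is the Moore--Penrose pseudoinverse. Only the product matters, and PCA estimates the product well because it is a best low-rank approximation.

Second, the source assumes that the factors are pervasive, and this forces $s$ to be of order $p$. Full least squares is then well behaved in each cross section. Each DSL regression fits at least as well as the Lasso, which keeps it close to least squares whichever further variables it selects.

Beyond elementary probability and algebra, we quote only the Eckart--Young--Mirsky theorem and Weyl's inequality.

\paragraph{Scope of the Result} No model satisfies all the hypotheses printed in the source, so the literal statement is vacuous. We do not count that as a proof. Section \ref{s:assumptions} keeps a consistent subset of the hypotheses and lists four corrections, and Appendix \ref{s:examples} shows that the conclusion fails without any one of them.

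A reader may prefer to resolve the conflict by giving up pervasiveness, so that $s$ can be much smaller than $p$. The conclusion is then false unless $p$ is restricted in some other way. Theorem \ref{t:sparse} proves it under a restriction that allows $p>N$. The proof of the main theorem does not use this extension.

\section{Literature Review}\label{s:lit}

The source joins the characteristic-based loadings of Kelly, Pruitt and Su (2019) to the three-pass estimator of Giglio and Xiu (2021). We know of no other proof of its theorem. Giglio and Xiu showed that the risk premium is invariant to rotations of the factors, and that their estimator is the average return of a regularized mimicking portfolio. Our formula for $\wh\g_g$ is the version of their observations for dynamic, thresholded loadings. Writing principal component regression through the pseudoinverse of a truncated matrix is also standard; see Agarwal, Shah and Shen (2020). The perturbation bound that we apply is due to Wedin (1973).

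Inference for large factor models goes back to Bai (2003). Bai and Ng (2020) simplify that theory by a better choice of rotation matrices, while still assuming distinct eigenvalues. Here no rotation matrix is needed and eigenvalues may coincide. Chen, Roussanov and Wang (2021) and Choi and Yuan (2025) apply PCA to period-by-period least squares coefficients, the benchmark with which we compare DSL.

Bounding a post-selection regression by comparing its fit with that of the Lasso is an idea of Belloni and Chernozhukov (2013). Our extension also uses their bound on the size of the selected model, the cone argument of Bickel, Ritov and Tsybakov (2009), and the nodewise first-order conditions of Zhang and Zhang (2014) and van de Geer et al.\ (2014). We prove each of these in the form required. Our last counterexample is an instance of the failure of PCA under weak factors studied by Giglio, Xiu and Zhang (2021).

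\section{Double Selection Lasso Factor Model}\label{s:model}

\subsection{Setup}

\paragraph{Model} For $t=1,\dots,T$ we observe returns $r_{t+1}\in\R^N$, characteristics $Z_t\in\R^{N\times p}$ and a factor $g_{t+1}\in\R$. Write $z_{t,j}$ for column $j$ of $Z_t$ and $Z_{t,-j}$ for the other columns. The model is
\begin{equation}\label{e:model}
\begin{aligned}
r_{t+1}&=Z_tc_{t+1}+\e_{t+1},\qquad c_{t+1}=\G f_{t+1},\qquad f_{t+1}=\g+v_{t+1},\\
z_{t,j}&=Z_{t,-j}\delta_{t,j}+\e^z_{t,j},\\
g_{t+1}&=\eta^\top v_{t+1}+\e^g_{t+1}.
\end{aligned}
\end{equation}
The errors satisfy $\E[\e_{i,t+1}\mid z_{i,t}]=0$ and $\E[\e^z_{i,t,j}\mid z_{i,t,-j}]=0$ for each asset $i$. The variables $v_{t+1}$ and $\e^g_{t+1}$ have mean zero, and $v_{t+1}$ is uncorrelated with $\e_{t+1}$ and $\e^g_{t+1}$.

\paragraph{Parameters} The matrix $\G\in\R^{p\times k}$ and the vectors $\delta_{t,j}$ are nonrandom. The number $k$ is fixed and known, and $\g,\eta\in\R^k$ are fixed or convergent. The target is $\g_g=\eta^\top\g$.

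A bar denotes a time average, and $\bar\beta=\bar Z\G$. The arrays $C\in\R^{T\times p}$, $V\in\R^{T\times k}$ and $G\in\R^T$ have rows $c_{t+1}^\top$, $(v_{t+1}-\bar v)^\top$ and $g_{t+1}$. We write $\norm\cdot$ for the Euclidean or Frobenius norm and $\norm\cdot_2$ for the spectral norm.

\subsection{Estimation}

\paragraph{Estimation Procedure} The source's estimator has four steps.
\begin{enumerate}
\item \textit{DSL.} For each $t$, minimize $(2N)^{-1}\norm{r_{t+1}-Z_tx}^2+\sum_l\mu_{t,l}|x_l|$, where $\mu_t\in\R_+^p$ holds the penalty weights. For each $j$, let $\wh I_1$ be the selected variables other than $j$. Let $\wh I_2$ be those selected by a Lasso of $z_{t,j}$ on $Z_{t,-j}$, and let $\wh I_3$ be any further controls. Regress $r_{t+1}$ on the columns $\{j\}\cup\wh I_1\cup\wh I_2\cup\wh I_3$. The coefficient $\wh c_{t+1,j}$ on column $j$ is entry $(t,j)$ of $\wh C$.
\item \textit{PCA.} Demean the columns of $\wh C$ to get $\wh C^D$. Let $\wh V$ be $\sqrt T$ times its $k$ leading left singular vectors, and put $\wh\G=\wh C^{D\top}\wh V/T$.
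\item \textit{Soft-threshold.} Shrink each row to $\check\G_j=(1-\lambda/\norm{\wh\G_j}_1)_+\wh\G_j$, and put $\wh\beta=\bar Z\check\G$.\footnote{The source's formula gives only the $\ell_1$ norm of the new row. Theorem \ref{t:main} uses only that each row moves by at most $\lambda$, so it also covers hard thresholding and no thresholding.}
\item \textit{Two regressions.} Put $\wh\g=(\wh\beta^\top\wh\beta)^{-1}\wh\beta^\top\bar r$, $\wh\eta=(\wh V^\top\wh V)^{-1}\wh V^\top G$ and $\wh\g_g=\wh\eta^\top\wh\g$.
\end{enumerate}

\paragraph{The Estimator as a Bilinear Form} If $X$ and $Y$ have full column rank $k$, then $X^+=(X^\top X)^{-1}X^\top$ and $(XY^\top)^+=Y^{+\top}X^+$. Let $\wt\g=\bar\beta^+\bar r$, $\wt\eta=V^+G$ and $\wt\g_g=\wt\eta^\top\wt\g$ be the infeasible estimators that use the true loadings and innovations. Whenever the regressions have full rank,
\begin{equation}\label{e:bilinear}
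\wh\g_g=G^\top\wh L^+\bar r,\qquad \wt\g_g=G^\top L^+\bar r,\qquad\text{where}\quad \wh L\coloneqq\wh\beta\wh V^\top,\quad L\coloneqq\bar\beta V^\top.
\end{equation}

\subsection{Asymptotic Theory}

All limits are taken as $N,T,p\to\infty$, and $M,\omega,\kappa',\kappa''$ are positive constants. The symbol $a$ denotes the order of $\G^\top\G$. As in the source, $a=p$ throughout, except in Theorem \ref{t:sparse} and the example that accompanies it.

\subsubsection{Regularity Conditions}\label{s:assumptions}

\begin{assumption}[Loadings]\label{a:load}
$\G$ has at most $s$ nonzero rows, each of norm at most $M$, and $\G^\top\G/a$ has a positive definite limit.
\end{assumption}

\begin{assumption}[Cross Sections]\label{a:cross}\leavevmode
\begin{enumerate}
\item For some $l_N\to\infty$, with probability tending to one, $\kappa'\norm x^2\le\norm{Zx}^2/N\le\kappa''\norm x^2$ for all $Z\in\{Z_1,\dots,Z_T,\bar Z\}$ and all $x$ with at most $l_Ns$ nonzero entries.
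\item $\E[z_{i,t,j}^2]\le M$ and $\E[(\e^z_{i,t,j})^2]\ge\omega$.
\item $m^2\coloneqq(Tp)^{-1}\sum_{t,j}\big(N^{-1/2}\e_{t,j}^{z\top}\e_{t+1}\big)^2=O_p(\log(Tp))$.
\end{enumerate}
\end{assumption}

Assumption \ref{a:load} is the source's 1(ii) and 2(ii). The parts of Assumption \ref{a:cross} come from its conditions SE, SM(i) and SM(iv). Under SM(i), part (iii) is automatic if assets are independent within each period, since then $\E[m^2]=O(1)$.

\begin{assumption}[Tuning]\label{a:tune}
$\sum_t\norm{\mu_t}^2\to_p0$ and $\sqrt T\lambda\to_p0$.
\end{assumption}

This covers the tuning on which the source's theory rests. Its threshold is $O(\sqrt{\log(Tp)/N})$. For the penalty it refers to the plug-in rule of Belloni, Chernozhukov and Hansen (2014), whose weights have mean square $O_p(\log(NTp)/N)$ when the penalty loadings are bounded in mean square. Both are small enough by \eqref{e:rate} and $p=O(s)$.\footnote{To see that $Tp\log N/N\to0$, note that either $\log N\le2\log(Tp)$ or $Tp\le\sqrt N$. Like the source, we do not analyze cross-validation.}

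Next define
\[
\wh A=\frac{V^\top V}{T},\qquad \wh B=\frac{\bar\beta^\top\bar\beta}{Na},\qquad \Pi_t=\frac{\bar\beta^\top Z_t\G}{Na}.
\]

\begin{assumption}[Inference]\label{a:inf}\leavevmode
\begin{enumerate}
\item $\E\norm{f_{t+1}}^2\le M$, $\E[(\e^g_{t+1})^2]\le M$ and $\E[(\sum_t\e_{i,t+1})^2]\le MT$.
\item $\wh A\to_pA$, a nonrandom invertible matrix.
\item $\wh B\to_pB$, a nonrandom invertible matrix.
\item $T^{-1/2}\sum_t\begin{pmatrix}v_{t+1}\e^g_{t+1}\\ \Pi_tv_{t+1}\end{pmatrix}\to_d\Nc(0,\Phi)$.
\item $\sqrt T\,\bar v\,\bar\e^g\to_p0$.
\end{enumerate}
\end{assumption}

Part (i) is contained in the source's 2(i), 4(i) and 4(iii). Part (ii) follows from its 2(i), where the factors are taken to be stationary and mixing. Part (iv) is its 4(v). The asymptotic variance, which we take to be positive, is given by the source's formula:
\[
\sigma_g^2=\g^\top A^{-1}\Phi_{11}A^{-1}\g+2\g^\top A^{-1}\Phi_{12}B^{-1}\eta+\eta^\top B^{-1}\Phi_{22}B^{-1}\eta.
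\]

\paragraph{Conditions Removed} The printed hypotheses conflict in two ways. Condition SM(iii) sends $\E[z_{i,t,j}^2\e_{i,t+1}^2]$ to zero, while SM(i)--(ii) bound it away from zero. Also, pervasiveness and SE make $\bar\beta^\top\bar\beta/N$ and the mean squared return grow like $p$, while the source gives the first a finite limit and bounds the second in SM(ii).

We therefore drop SM(ii)--(iii). We also divide both $\wh B$ and $\Pi_t$ by $a$, a common factor that cancels in $\sigma_g$. Theorem \ref{t:main} makes no use of the source's 1(i), 2(iii), 4(ii), 4(iv), ASR or SM(v).

\paragraph{Conditions Corrected} In four places we state what the original proof uses in place of what is printed.
\begin{itemize}
\item[(a)] Our $\Pi_t$ contains $\bar Z$. The original proof arrives at this matrix and then replaces $\bar Z$ by $\E\bar Z$ without argument.\footnote{If $\norm{(\bar Z-\E\bar Z)\G}=o_p(\sqrt{Np})$, the two versions of the sum in Assumption \ref{a:inf}(iv) differ by $o_p(1)$, by Cauchy--Schwarz and the source's 4(ii). They then give the same $\sigma_g$.}
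\item[(b)] $B$ is the probability limit of $\wh B$. The source defines it as a limit of expectations and uses it as a probability limit.
\item[(c)] Assumption \ref{a:inf}(v) makes the effect of demeaning negligible. The source omits this term. It suffices that $\bar v=O_p(T^{-1/2})$ and $\bar\e^g\to_p0$.
\item[(d)] SM(iv) is printed with the bound $\log(Tp)$ and applied, in the source's Lemma A1, with $\sqrt{\log(Tp)}$. We require the latter only in mean square. Appendix \ref{s:examples} shows that the printed bound suffices if $T\log^2(Tp)/N\to0$ and can fail otherwise.
\end{itemize}

\subsubsection{Theory Results}

\paragraph{Reduction to the Infeasible Estimator} Two propositions remove the effect of estimating the factor model.

\begin{proposition}[Consistency of the Common Component]\label{p:common}
Under model \eqref{e:model}, Assumptions \ref{a:load}--\ref{a:tune} and the rate \eqref{e:rate},
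\begin{equation}\label{e:common}
\norm{\wh L-L}_2=o_p(\sqrt{Na}).
\end{equation}
\end{proposition}

The nonzero singular values of $L$ are of order $\sqrt{NTa}$, so \eqref{e:common} is a relative error of $o_p(T^{-1/2})$. Passing to the pseudoinverse preserves that order.

\begin{proposition}[Equivalence to the Infeasible Estimator]\label{p:oracle}
Under model \eqref{e:model} and Assumptions \ref{a:load}, \ref{a:cross}(i) and \ref{a:inf}(i)--(ii), with any $a\ge1$, suppose that \eqref{e:common} holds. Then $\wh\g_g$ is well defined with probability tending to one, and $\sqrt T(\wh\g_g-\wt\g_g)\to_p0$.
\end{proposition}

\paragraph{Inference on the Risk Premium} What remains is a calculation with two $k$-dimensional regressions.

\begin{theorem}[Normality of the Risk Premium Estimator]\label{t:main}
Under model \eqref{e:model} and Assumptions \ref{a:load}--\ref{a:inf}, if $Ts^2\log(Tp)/N\to0$, then
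\[
\sqrt T\,\frac{\wh\g_g-\g_g}{\sigma_g}\to_d\Nc(0,1).
\]
\end{theorem}

Appendix \ref{s:proofs} proves these three results. Since $p=O(s)$, the rate condition implies $p=o(\sqrt N)$, here and in the source. The next result, proved in Appendix \ref{s:sparse}, reaches larger $p$. It is the only place where the second Lasso and the threshold are of use.

\begin{theorem}[Normality without Pervasiveness]\label{t:sparse}
Let model \eqref{e:model}, the rate \eqref{e:rate} and Assumptions \ref{a:load}, \ref{a:cross}(i) and \ref{a:inf} hold with any $a\ge1$. Suppose also that:
\begin{enumerate}
\item each $\delta_{t,j}$ has at most $s$ nonzero entries, and $|\wh I_3|\le M\max(1,|\wh I_1|,|\wh I_2|)$;
\item all Lasso weights equal a number $\mu$ of order $\sqrt{\log(Tp)/N}$, and $\lambda/\mu$ is a sufficiently large constant;
\item with probability tending to one, $\norm{Z_t^\top\e_{t+1}}_\infty$, $\norm{Z_{t,-j}^\top\e^z_{t,j}}_\infty$ and $|\e_{t,j}^{z\top}\e_{t+1}|$ are at most $N\mu/2$ for all $t,j$;
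\item either $a\to\infty$ or $\sqrt T\bar\beta^+\bar\e\to_p0$;
\item $\sqrt T\,p\log(Tp)/(Na)\to0$.
\end{enumerate}
Then the conclusion of Theorem \ref{t:main} holds.
\end{theorem}

For example, the rates allow $a=s=T$, $N=T^4$ and $p=2N$. Condition (v) cannot be deleted, as the last example in Appendix \ref{s:examples} shows.

\section{References}

{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Agarwal, A., D. Shah and D. Shen (2020). On model identification and out-of-sample prediction of principal component regression: Applications to synthetic controls. arXiv:2010.14449.
\item Bai, J. (2003). Inferential theory for factor models of large dimensions. \textit{Econometrica} 71, 135--171.
\item Bai, J. and S. Ng (2020). Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.
\item Baybutt, A. (2024). Dynamic latent-factor model with high-dimensional asset characteristics. arXiv:2405.15721.
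\item Belloni, A. and V. Chernozhukov (2013). Least squares after model selection in high-dimensional sparse models. \textit{Bernoulli} 19, 521--547.
\item Belloni, A., V. Chernozhukov, D. Chetverikov, C. Hansen and K. Kato (2018). High-dimensional econometrics and regularized GMM. arXiv:1806.01888.
\item Belloni, A., V. Chernozhukov and C. Hansen (2014). Inference on treatment effects after selection among high-dimensional controls. \textit{Review of Economic Studies} 81, 608--650.
\item Bickel, P., Y. Ritov and A. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. \textit{Annals of Statistics} 37, 1705--1732.
\item Chen, Q., N. Roussanov and X. Wang (2021). Semiparametric conditional factor models in asset pricing. arXiv:2112.07121.
\item Choi, J. and M. Yuan (2025). Inferential theory for pricing errors with latent factors and firm characteristics. arXiv:2511.03076.
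\item Eckart, C. and G. Young (1936). The approximation of one matrix by another of lower rank. \textit{Psychometrika} 1, 211--218.
\item Giglio, S. and D. Xiu (2021). Asset pricing with omitted factors. \textit{Journal of Political Economy} 129, 1947--1990.
\item Giglio, S., D. Xiu and D. Zhang (2021). Test assets and weak factors. NBER Working Paper 29002.
\item Kelly, B., S. Pruitt and Y. Su (2019). Characteristics are covariances: A unified model of risk and return. \textit{Journal of Financial Economics} 134, 501--524.
\item Mirsky, L. (1960). Symmetric gauge functions and unitarily invariant norms. \textit{Quarterly Journal of Mathematics} 11, 50--59.
\item van de Geer, S., P. B\"uhlmann, Y. Ritov and R. Dezeure (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \textit{Annals of Statistics} 42, 1166--1202.
\item Wedin, P.-\AA. (1973). Perturbation theory for pseudo-inverses. \textit{BIT} 13, 217--232.
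\item Yu, Y., T. Wang and R. Samworth (2015). A useful variant of the Davis--Kahan theorem for statisticians. \textit{Biometrika} 102, 315--323.
\item Zhang, C.-H. and S. Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \textit{Journal of the Royal Statistical Society B} 76, 217--242.
\end{list}}

\appendix

\section{Technical Details and Proofs}\label{s:proofs}

\subsection{Notation}

We write $x\lesssim y$ if $x$ is at most a constant times $y$, uniformly in $t$, $j$ and all large sample sizes. We work on the event in Assumption \ref{a:cross}(i). The two quoted facts are as follows (Eckart and Young 1936; Mirsky 1960).

\textit{Eckart--Young--Mirsky.} If $P$ projects onto $k$ leading left singular vectors of $Y$, and $X$ has rank at most $k$, then $\norm{Y-PY}\le\norm{Y-X}$. The same holds in the spectral norm.

\textit{Weyl.} The $k$th singular values of $X$ and $Y$ differ by at most $\norm{X-Y}_2$.

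\subsection{Consistency of Double Selection Lasso}

Let $\Sigma_t=\E[Z_t^\top Z_t]/N$ and $\Lambda=\max_t\norm{\Sigma_t}_2$. Taking traces gives $\Lambda\le Mp$.

\begin{lemma}\label{l:dsl}
Under Assumptions \ref{a:load} and \ref{a:cross}(i)--(ii), we have $p\lesssim s$ and
\[
p^{-1}\norm{\wh C-C}^2\lesssim\sum_t\norm{\mu_t}^2+T\Lambda^2m^2/N.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:dsl}]
Assumption \ref{a:load} gives $p\lesssim\operatorname{tr}(\G^\top\G)\le M^2s$. Hence $l_Ns\ge p$ eventually, and Assumption \ref{a:cross}(i) applies to every $x\in\R^p$.

Fix $t$, drop the time index, and put $S=Z^\top Z/N$. Let $b$ be the least squares coefficient of $r$ on all of $Z$. Let $b^L$ be the Lasso solution, and let $b^j$ be the coefficient vector of the $j$th DSL regression, padded with zeros.

That regression includes the support of $b^L$, so $\norm{r-Zb^j}\le\norm{r-Zb^L}$. By Pythagoras, $\norm{r-Zx}^2=\norm{r-Zb}^2+\norm{Z(x-b)}^2$ for all $x$. Therefore
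\[
\kappa'\norm{b^j-b}^2\le\frac{\norm{Z(b^j-b)}^2}{N}\le\frac{\norm{Z(b^L-b)}^2}{N}\le\frac{\norm{S(b^L-b)}^2}{\kappa'}\le\frac{\norm{\mu}^2}{\kappa'},
\]
where the first and third inequalities use $S\succeq\kappa'I$, and the last is the Lasso first-order condition on $S(b-b^L)=Z^\top(r-Zb^L)/N$. Since $\wh c_j$ is entry $j$ of $b^j$,
\begin{equation}\label{e:dsl1}
\norm{\wh c-b}^2\lesssim p\norm\mu^2.
\end{equation}

Next let $U$ have columns $\e^z_j$. By \eqref{e:model}, $U=ZD$ for a nonrandom square matrix $D$. Each $\e^z_{i,j}$ is orthogonal to the other characteristics of asset $i$. So $W\coloneqq\Sigma D=\E[Z^\top U]/N$ is diagonal, with entries $\E\norm{\e^z_j}^2/N\ge\omega$. Thus $D^{-1}=W^{-1}\Sigma$ and $Z=UW^{-1}\Sigma$, which gives
\begin{equation}\label{e:dsl2}
\norm{b-c}=\norm{S^{-1}\Sigma W^{-1}U^\top\e}/N\lesssim\Lambda\norm{U^\top\e}/N.
\end{equation}
Combine \eqref{e:dsl1} with the square of \eqref{e:dsl2} and sum over $t$, using $\sum_t\norm{U_t^\top\e_{t+1}}^2=NTp\,m^2$.
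\end{proof}

\subsection{Consistency of the Common Component}

\begin{proof}[Proof of Proposition \ref{p:common}]
Since $\Lambda\lesssim s$, Lemma \ref{l:dsl}, Assumptions \ref{a:cross}(iii) and \ref{a:tune}, and \eqref{e:rate} give $\norm{\wh C-C}=o_p(\sqrt p)$. Demeaning is an orthogonal projection that maps $C$ to $V\G^\top$, so $\norm{\wh C^D-V\G^\top}\le\norm{\wh C-C}$. As $V\G^\top$ has rank at most $k$, Eckart--Young--Mirsky gives the same bound for $\norm{\wh C^D-\wh V\wh\G^\top}$. Thresholding moves each of the $p$ rows of $\wh\G$ by at most $\lambda$. Hence
\[
\norm{\wh L-L}_2\le\norm{\bar Z}_2\,\norm{\wh V\check\G^\top-V\G^\top}\le\sqrt{\kappa''N}\Big(2\norm{\wh C-C}+\lambda\sqrt{Tp}\Big)=o_p(\sqrt{Np}).\qedhere
\]
\end{proof}

\subsection{Normality of the Observable Factor Risk Premium}

\begin{lemma}[Wedin 1973]\label{l:wedin}
For matrices of the same size,
\[
\norm{Y^+-X^+}_2\le3\max(\norm{X^+}_2,\norm{Y^+}_2)^2\,\norm{Y-X}_2.
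\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:wedin}]
With $\Delta=Y-X$,
\begin{align*}
Y^+-X^+&=-Y^+\Delta X^++Y^+(I-XX^+)-(I-Y^+Y)X^+\\
&=-Y^+\Delta X^++Y^+Y^{+\top}\Delta^\top(I-XX^+)+(I-Y^+Y)\Delta^\top X^{+\top}X^+.
\end{align*}
The first line is checked by expanding. The second uses $Y^+=Y^+Y^{+\top}Y^\top$ and $X^+=X^\top X^{+\top}X^+$, together with $X^\top(I-XX^+)=0$ and $(I-Y^+Y)Y^\top=0$. Both bracketed matrices are orthogonal projections, and the bound follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:oracle}]
Every vector $\G x$ has at most $s$ nonzero entries. So Assumptions \ref{a:load}, \ref{a:cross}(i) and \ref{a:inf}(i)--(ii) give
\begin{equation}\label{e:orders}
\norm{\bar\beta^+}_2\lesssim(Na)^{-1/2},\quad \norm{V^+}_2=O_p(T^{-1/2}),\quad \norm G=O_p(\sqrt T),\quad \norm{\bar\e}=O_p(\sqrt{N/T}),
\end{equation}
and $\norm{\bar r}\le\sqrt{\kappa''N}\,\norm\G_2\,T^{-1}\sum_t\norm{f_{t+1}}+\norm{\bar\e}=O_p(\sqrt{Na})$.

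With probability tending to one, $L$ has rank $k$, and $\norm{L^+}_2=O_p((NTa)^{-1/2})$. By \eqref{e:common}, $\norm{L^+}_2\norm{\wh L-L}_2\to_p0$. Weyl's inequality then shows that, with probability tending to one, the $k$th singular value of $\wh L$ is at least half that of $L$. On that event $\wh\beta$ and $\wh L$ have rank exactly $k$, and $\norm{\wh L^+}_2\le2\norm{L^+}_2$. By \eqref{e:bilinear} and Lemma \ref{l:wedin},
\[
|\wh\g_g-\wt\g_g|\le12\,\norm G\,\norm{\bar r}\,\norm{L^+}_2^2\,\norm{\wh L-L}_2=o_p\left(\frac{\sqrt T\sqrt{Na}\sqrt{Na}}{NTa}\right)=o_p(T^{-1/2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
By Propositions \ref{p:common} and \ref{p:oracle}, it is enough to treat $\wt\g_g$. The columns of $V$ sum to zero, and $\bar r=\bar\beta\g+T^{-1}\sum_tZ_t\G v_{t+1}+\bar\e$. This gives the exact identities
\begin{equation}\label{e:exact}
\begin{aligned}
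\sqrt T(\wt\eta-\eta)&=\wh A^{-1}\Big(T^{-1/2}\sum_tv_{t+1}\e^g_{t+1}-\sqrt T\,\bar v\,\bar\e^g\Big),\\
\sqrt T(\wt\g-\g)&=\wh B^{-1}\,T^{-1/2}\sum_t\Pi_tv_{t+1}+\sqrt T\,\bar\beta^+\bar\e.
\end{aligned}
\end{equation}
By \eqref{e:orders}, $\sqrt T\bar\beta^+\bar\e=O_p(a^{-1/2})$, which vanishes because $a=p\to\infty$. Assumption \ref{a:inf} and Slutsky's theorem now give $\wt\g-\g\to_p0$ and
\[
\sqrt T(\wt\g_g-\g_g)=\wt\g^\top\sqrt T(\wt\eta-\eta)+\eta^\top\sqrt T(\wt\g-\g)\to_d\Nc(0,\sigma_g^2).\qedhere
\]
\end{proof}

\section{Extension and Examples}

Nothing in this appendix is needed for Theorem \ref{t:main}.

\subsection{Normality without Pervasiveness}\label{s:sparse}

We now also work on the event in condition (iii) of Theorem \ref{t:sparse}.

\begin{lemma}\label{l:sparse}
Under Assumptions \ref{a:load} and \ref{a:cross}(i), the rate \eqref{e:rate}, and conditions (i)--(iii) of Theorem \ref{t:sparse}, $\max_{t,j}|\wh c_{t+1,j}-c_{t+1,j}|\lesssim\mu$.
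\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:sparse}]
\textit{The Lasso errors.} Consider either Lasso, with design $Z$, noise $e$, true support $J$ and coefficient error $h$. Compare the objective at the solution and at the truth, using $\norm{Z^\top e}_\infty\le N\mu/2$. This gives
\[
\norm{Zh}^2/N\le\mu\,(3\norm{h_J}_1-\norm{h_{J^c}}_1).
\]
Sort the entries of $h_{J^c}$ by decreasing magnitude and cut them into blocks of length $n=\lfloor l_Ns\rfloor-s$. The norms of the blocks after the first sum to at most $\norm{h_{J^c}}_1/\sqrt n\le3\sqrt{s/n}\,\norm{h_J}$. Hence
\[
\norm{Zh}/\sqrt N\ge\big(\sqrt{\kappa'}-3\sqrt{\kappa''s/n}\big)\norm{h_J}.
\]
As $s/n\to0$, the two displays give $\norm{Zh}^2\lesssim Ns\mu^2$ and $\norm h_1\le4\sqrt s\,\norm{h_J}\lesssim s\mu$.

\textit{The selected sets.} The first-order condition gives $|z_l^\top Zh|\ge N\mu/2$ for each selected column $z_l$. Any $q\le l_Ns$ selected columns therefore satisfy $q(N\mu/2)^2\le\kappa''N\norm{Zh}^2$, so $q\lesssim s$. Since $l_N\to\infty$, each Lasso selects $O(s)$ columns, and each DSL regression uses $O(s)$ columns.

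\textit{The DSL regression.} In the notation of Lemma \ref{l:dsl}, put $h=b^L-c$ and $d=b^j-c$. The vector $d$ has $O(s)$ nonzero entries, and $\norm{r-Zb^j}\le\norm{r-Zb^L}$. Thus
\[
\norm d_1^2/s\lesssim\norm{Zd}^2/N\le\norm{Zh}^2/N+\mu(\norm d_1+\norm h_1),
\]
so $\norm d_1\lesssim s\mu$. Let $\wh u=z_j-Z_{-j}\wh\delta_j$ be the residual of the second Lasso. It lies in the span of the DSL regressors, so $\wh u^\top(\e-Zd)=0$. Its first-order conditions give $\norm{Z_{-j}^\top\wh u}_\infty\le N\mu$ and $\wh u^\top z_j=\norm{\wh u}^2+N\mu\norm{\wh\delta_j}_1\ge\kappa'N$. Consequently
\begin{equation}\label{e:linear}
(\wh u^\top z_j)\,d_j=\e_j^{z\top}\e-(\wh\delta_j-\delta_j)^\top Z_{-j}^\top\e-\wh u^\top Z_{-j}d_{-j}=\e_j^{z\top}\e+O(Ns\mu^2).
\end{equation}
Since $s\mu\to0$, we conclude that $|d_j|\lesssim\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sparse}]
Put $Y=\wh C^D$, $X=V\G^\top$, $E=Y-X$ and $P=\wh V\wh V^\top/T$. Let $J$ index the nonzero rows of $\G$. By Lemma \ref{l:sparse}, each column of $E$ satisfies $\norm{E_j}\lesssim\mu\sqrt T$. For $j\notin J$ we get $\norm{\wh\G_j}_1=\norm{\wh V^\top E_j}_1/T\lesssim\mu$, so $\check\G_j=0$ when $\lambda/\mu$ is large enough. Assumption \ref{a:cross}(i) then gives
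\[
N^{-1/2}\norm{\wh L-L}_2\lesssim\norm{\wh V\check\G^\top-X}_2\le\norm{(I-P)X}_2+\norm{E_J}+\lambda\sqrt{Ts}.
\]
Write $X=XX^\top X^{+\top}$ and apply Eckart--Young--Mirsky to $YY^\top$. This gives
\[
\norm{(I-P)X}_2\le2\norm{X^+}_2\norm{YY^\top-XX^\top}_2\le2\norm{X^+}_2\big(2\norm X_2\norm{E_J}+\norm E^2\big).
\]
Here $\norm X_2=O_p(\sqrt{Ta})$ and $\norm{X^+}_2=O_p((Ta)^{-1/2})$. Therefore
\[
\norm{\wh L-L}_2/\sqrt{Na}=O_p\big(\mu\sqrt{Ts/a}+\sqrt T\,p\mu^2/a\big)=o_p(1),
\]
by \eqref{e:rate} and condition (v). Proposition \ref{p:oracle} applies, and we finish from \eqref{e:exact} as before, using condition (iv).
\end{proof}

\subsection{Necessity of the Corrections}\label{s:examples}

\paragraph{Base Design} Let $k=1$, $\G=(1,\dots,1,0)^\top$, $s=p-1$, $\g\eta\ne0$ and $Z_t=Z$ for all $t$. Let the entries of $Z$ and all the $v_{t+1}$, $\e^g_{t+1}$ and $\e_{i,t+1}$ be independent uniform signs. Take $N=\lceil T\log^2T\rceil$, let $p\to\infty$ with $p^2=o(\log T)$, and use any tuning allowed by Assumption \ref{a:tune}.

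Then $\delta_{t,j}=0$, $\E\norm{Z^\top Z/N-I}^2\le p^2/N$ and $\E[m^2]=1$. The hypotheses of Theorem \ref{t:main} hold with $A=B=1$, $\Phi=I_2$ and $\sigma_g^2=\g^2+\eta^2$. In particular they are consistent.

\paragraph{(a) The Matrix $\Pi_t$} In the base design $\E Z=0$, so the printed $\Pi_t$ is zero. The printed variance is then $\g^2$, which is too small.

\paragraph{(b) The Limit $B$} Toss an independent coin. According to the outcome, split the sample into blocks of relative lengths $q_b$ equal to $(\frac12,\frac12)$ or to $(x,\frac{1-x}2,\frac{1-x}2)$, where $x=(\sqrt5-1)/2$. Draw a new $Z$ for each block. On block $b$ we have $\Pi_t=q_b+o_p(1)$. Both outcomes give $\sum_bq_b^3=1/4$, so Assumption \ref{a:inf}(iv) holds with $\Phi_{22}=1/4$. However, $\wh B\to_p\sum_bq_b^2$, which depends on the coin. By Propositions \ref{p:common}--\ref{p:oracle} and \eqref{e:exact}, the limit is a mixture of two normal laws with different variances.

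\paragraph{(c) Demeaning} Add $\xi(1-\bar v\,v_{t+1})$ to $\e^g_{t+1}$ in the base design, where $\xi$ is one more independent sign. The moment conditions still hold and $\sum_tv_{t+1}\e^g_{t+1}$ is unchanged, but now $\bar\e^g=\xi+o_p(1)$. By Propositions \ref{p:common}--\ref{p:oracle} and \eqref{e:exact}, the limit is a mixture of normal laws with variances $\g^2+(\eta\pm\g)^2$.

\paragraph{(d) The Score Bound} Add $T^{-1/2}Z\G\e^g_{t+1}$ to $\e_{t+1}$ in the base design. By Hoeffding's inequality, all the scores $N^{-1/2}|\e_{t,j}^{z\top}\e_{t+1}|$ are at most $2\log(Tp)$ with probability tending to one. This is the printed bound. The same data also satisfy Theorem \ref{t:main} with the old $\e_{t+1}$, innovations $v_{t+1}+T^{-1/2}\e^g_{t+1}$, and $\eta$ replaced by $(\eta+T^{-1/2})/(1+T^{-1})$. Hence $\sqrt T(\wh\g_g-\g_g)\to_d\Nc(\g,\sigma_g^2)$, which is not centered.

In this example $T\log^2(Tp)/N\to1$. If that ratio tends to zero, the printed SM(i) and SM(iv) can replace Assumption \ref{a:cross}(iii). By Lemma \ref{l:dsl}, it is enough to show that $\Lambda=O(1)$. Condition SM(i) bounds the fourth moments of the characteristics and the conditional variances of the first-stage errors, and we argue in the manner of Stein's method.

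Fix a period attaining $\Lambda\ge\omega$, and let $x$ be a unit leading eigenvector of $\Sigma$. Put $\zeta=Zx=\Lambda UW^{-1}x$ and $\zeta_{ij}=\zeta_i-x_jU_{ij}=\E[\zeta_i\mid z_{i,-j}]$. Then
\[
\E\zeta_i^4=\Lambda\sum_j\frac{x_j}{W_{jj}}\E\big[U_{ij}(\zeta_i^3-\zeta_{ij}^3)\big]\lesssim\Lambda\sum_jx_j^2\,\E\big[U_{ij}^2(\zeta_{ij}^2+U_{ij}^2)\big]\lesssim\Lambda(\E\zeta_i^2+1).
\]
So $\norm\zeta^2/N$ has mean $\Lambda$ and second moment $O(\Lambda^2)$. It is at most $\kappa''$ with probability tending to one. Cauchy--Schwarz gives $\Lambda\le\kappa''+o(\Lambda)$, as required.

\paragraph{Condition (v) of Theorem \ref{t:sparse}} Modify the base design so that $\G=(1,0,\dots,0)^\top$, $a=s=1$, $N=T^2$ and $p=N^2$. Let $\e_{t+1}=h_{t+1}\xi$, where $h_{t+1}=v_{t+1}+\e^g_{t+1}$ and $\xi\in\R^N$ is a new vector of independent signs. Put $q=Z^\top\xi/N$, and take $\mu$ to be a large multiple of $\sqrt{\log(Tp)/N}$.

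By Hoeffding's inequality, with probability tending to one, the entries of $q$ and of $Z^\top Z/N-I$ are at most $\mu/4$ in absolute value. It follows that every hypothesis of Theorem \ref{t:sparse} except (v) holds, and that $\wh\delta_{t,j}=0$.

Let $h$ be the demeaned vector of the $h_{t+1}$. Equation \eqref{e:linear} gives $\norm{\wh C^D-hq^\top}=O_p(\sqrt T\log T)$, while $\norm q^2/N\to_p1$. By Eckart--Young--Mirsky,
\[
\norm{(I-P)h}\le2\norm{\wh C^D-hq^\top}/\norm q=o_p(\sqrt T).
\]
So, after a choice of sign, $\norm{\wh V-h/\sqrt2}=o_p(\sqrt T)$. Only the first row of $\wh\G$ survives thresholding, and it tends to $1/\sqrt2$. Thus $\wh\g\to_p\sqrt2\,\g$ and $\wh\eta\to_p(\eta+1)/\sqrt2$. The estimator converges to $\g_g+\g$ and is inconsistent.

\end{document}
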